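# Optimal Error Bounds on Nonconvex Classes for Convex Multiple Kernel Learning with Balanced Rank-One Kernels

Claude

*Autonomous unpublished manuscript*

The available error bounds for multiple kernel learning (MKL) either pay for the convex hull of the candidate spaces or require nearly uncorrelated kernels. We show that, for rank-one kernels, a suitable normalization avoids both. Given any $M$ bounded functions and the input distribution, the associated kernels can be rescaled, without using labels, so that projected $l^p$-norm MKL with least square loss does as well as the best of these functions, up to $O(\log(8M/\delta)/m)$ with confidence $1-\delta$. Here $m$ is the sample size, the outputs are bounded, and $p$ is equal or sufficiently close to $1$. Consequently, every bounded class of continuous functions with empirical entropy $O(r^{-v})$, $v>0$, convex or not, is learned at the rate $m^{-2/(2+v)}$ by $l^1$-norm MKL with kernels built from the class and the training inputs. This rate is minimax when the entropy bound is sharp. The number of kernels is a covering number, so it is exponentially large in general. For fixed inputs and Gaussian noise we also obtain the best possible constant in front of $(\log M)/m$.

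## 1. Introduction

### 1.1. Overview of the Problem

Multiple kernel learning selects a kernel and a predictor by one convex program [2–4]. Its purpose is to learn targets that a fixed kernel learns poorly. This paper asks how far that advantage can reach.

Let $X$ be a compact metric space, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-1,1]$. Other output bounds reduce to this one by scaling. Write $\rho_X$ for the marginal, $f_\rho$ for the regression function, and
$$\mathcal E(f)=\mathbb E(f(x)-y)^2,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
The norms $\|\cdot\|_\rho$ and $\|\cdot\|_{\mathbf x}$ are the $L^2$ norms for $\rho_X$ and for the empirical measure of $\mathbf x=(x_i)$. Given Mercer kernels $K_1,\dots,K_M$, the $l^p$-norm MKL scheme is
$$\min_{w_k\in\mathcal H_{K_k},\ \theta\ge0}\ \mathcal E_{\mathbf z}\Big(\sum_{k}\sqrt{\theta_k}\,w_k\Big)+\lambda\sum_k\|w_k\|_{K_k}^2+\mu\sum_k\theta_k^p. \tag{1.1}$$
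We denote its predictor by $f_{\mathbf z}$ and its weights by $\theta_{\mathbf z}$.

Lv and Zhu [1] bounded the error of (1.1) without any condition on correlations. They used the empirical covering numbers of the space generated by all the kernels, with an exponent $v<2$. They also asked whether the scheme selects the right kernels when $p$ lies in a small interval $[1,p_M]$. The bounds of [5] likewise allow arbitrary correlations, but are of order $m^{-1/2}$. The faster rates of [6–8] assume uncorrelated or incoherent kernels.

There is an apparent reason for these restrictions. The regularizer in (1.1) is convex, so a sublevel set that contains a class $\mathcal F$ also contains its convex hull. Least squares over the convex hull of $M$ functions can fall short of the best of them by order $m^{-1/2}$ [9]. For a fixed kernel the obstacle is real, since a linear estimator has the same worst-case error on a class as on its convex hull [10].

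We prove that MKL escapes this obstacle when the kernels are suitably chosen. We normalize them so that, *when the labels are pure noise, every kernel has probability at least $1/M$ of having the largest score*. On the event that a kernel wins, the noise certifies that the regularizer has a sharp corner at the corresponding function. Concentration of measure turns this rare certificate into a bound for typical samples, at the cost $\log M$.

The closest earlier idea is due to Chandrasekaran, Recht, Parrilo, and Willsky [11]. For a vertex-transitive polytope with $M$ vertices, each normal cone has measure $1/M$ by symmetry, and they deduced recovery of a vertex from $O(\log M)$ Gaussian measurements. We create such a balance for an arbitrary dictionary and for sampling noise. To do so we use the classical variational argument for Minkowski-type problems (see [12]). The effect of group weights on selection under noise is also discussed in [13].

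### 1.2. Algorithm and Main Consequences

Let $g_1,\dots,g_M$ be continuous functions on $X$, and put $f_\beta=\sum_k\beta_kg_k$. We use the kernels
$$K_k(x,x')=c_k^2\,g_k(x)g_k(x'),\qquad c_k>0. \tag{1.2}$$
The following reduction is standard [3, 4].

**Lemma 1.1.** *Let $p\ge1$, $q=2p/(p+1)$, and $\lambda=p\mu>0$. For the kernels (1.2), the solutions of (1.1) are given by $f_{\mathbf z}=f_\beta$ and $\theta_{\mathbf z,k}=(|\beta_k|/c_k)^{2-q}$, where $\beta$ minimizes*
$$\mathcal E_{\mathbf z}(f_\beta)+(\lambda+\mu)\sum_k(|\beta_k|/c_k)^q. \tag{1.3}$$

*Proof.* Write $\sqrt{\theta_k}w_k=\beta_kg_k$ and $a=|\beta_k|/c_k$. The minimum of $\lambda a^2/\theta+\mu\theta^p$ is $(\lambda+\mu)a^q$, attained at $\theta^{p+1}=a^2$. □

*Definition 1.2.* The projection operator is $\pi(f)=\max\{-1,\min\{f,1\}\}$. For a probability measure $\nu$, let $\mathcal N(\mathcal F,r,\nu)$ be the least number of closed $L^2(\nu)$ balls of radius $r$, centered in $\mathcal F$, that cover $\mathcal F$. The empirical covering number $\mathcal N_2(\mathcal F,r)$ is its supremum over all empirical measures.

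Throughout, $C$ denotes an absolute constant that may change from line to line. For $0<\delta<1$ we use the parameters
$$\epsilon=\sqrt{\frac{\log(8M/\delta)}m},\qquad p_M=1+\frac{\epsilon}{\log(8M)},\qquad \mu=\frac{\tau\epsilon}{p+1},\qquad\lambda=p\mu, \tag{1.4}$$
where $\tau=8000$. The numerical constants in Sections 1–4 are not optimized.

**Theorem 1.3.** *Let $\|g_k\|_\infty\le1$ for all $k$, and let $\epsilon\le1$. There are $c_1,\dots,c_M>0$, depending only on $(g_k)$, $\rho_X$, $m$, and $\delta$, with the following property. For every $\rho$ on $X\times[-1,1]$ with marginal $\rho_X$ and every $p\in[1,p_M]$, the scheme (1.1), (1.2), (1.4) satisfies, with confidence $1-\delta$,*
$$\mathcal E(\pi(f_{\mathbf z}))\le\min_{j}\mathcal E(g_j)+C\,\frac{\log(8M/\delta)}{m}. \tag{1.5}$$

The functions $g_k$ may be arbitrarily correlated, and $f_\rho$ need not be close to any of them. The order $(\log M)/m$ is the optimal rate of model selection aggregation [14].

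Taking the $g_k$ to be a net leads to our second consequence, in which $\rho_X$ need not be known.

**Theorem 1.4.** *Let $\mathcal F$ be any class of continuous functions $X\to[-1,1]$ such that, for some $a\geq 1$ and $v>0$,*
$$\log\mathcal N_2(\mathcal F,r)\le a\,r^{-v},\qquad 0<r\le1. \tag{1.6}$$
*From $\mathcal F$, $\delta$, and the inputs $\mathbf x$ alone, one can choose finitely many kernels of rank at most one and parameters $\lambda=\mu$ with the following property. For every $\rho$ on $X\times[-1,1]$ with $f_\rho\in\mathcal F$, the scheme (1.1) with $p=1$ satisfies, with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C_{a,v}\Big(m^{-2/(2+v)}+\frac{\log(2/\delta)}m\Big). \tag{1.7}$$

Suppose that $\mathcal F$ is bounded by $1/2$ and that $\log\mathcal N(\mathcal F,r,\rho_X)\asymp r^{-v}$. Then no estimator has a better worst-case rate than (1.7), by the lower bound of Yang and Barron [15] applied to outputs $\pm1$. On such a class, convex MKL with suitable kernels matches every other learning method, convex or not, up to a constant factor.

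## 2. Key Error Analysis

We treat random and fixed inputs together. Let $z_i=(x_i,y_i)$ be independent, with $x_i\sim\nu_i$ and $y_i\sim\rho(\cdot\,|\,x_i)$. Put
$$\nu=\frac1m\sum_i\nu_i,\qquad \mathcal E(f)=\frac1m\sum_i\mathbb E(f(x_i)-y_i)^2 .$$
Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\nu^2$. The cases we need are $\nu_i=\rho_X$ and $\nu_i$ a point mass. In Sections 2 and 3 we assume $\|g_k\|_\infty\le1$ and $\epsilon\le1$.

Let $\sigma_i$ be independent random signs, and let $x_i'\sim\nu_i$ be independent of each other and of the signs. Define the noise functional
$$\xi(f)=\frac1m\sum_{i=1}^m\sigma_if(x_i').$$
For each fixed bounded $f$, Bernstein's inequality gives
$$\mathbb P\big\{\pm\xi(f)>2\epsilon\|f\|_\nu+2\epsilon^2\|f\|_\infty\big\}\le e^{-2m\epsilon^2}\le\frac1{64M^2}. \tag{2.1}$$
Set $L=40000$, and define the scores
$$S_k=|\xi(g_k)|+b_k,\qquad b_k=2\epsilon\|g_k\|_\nu+4L\epsilon^2 .$$

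**Lemma 2.1.** *There are $\omega_1,\dots,\omega_M>0$ such that $\min_k\omega_k/b_k=1$ and*
$$\mathbb P\Big\{\frac{S_j}{\omega_j}=\max_k\frac{S_k}{\omega_k}\Big\}\ge\frac1M\qquad\text{for every }j. \tag{2.2}$$

*Proof.* The variables $\log S_k$ are bounded. Consider the convex function
$$\Phi(t)=\mathbb E\max_k(\log S_k-t_k)+\frac1M\sum_kt_k,\qquad t\in\mathbb R^M .$$
It is unchanged when a constant is added to all coordinates, and it is coercive on $\{\sum_k t_k=0\}$. Hence it has a minimizer $t$. By dominated convergence, its one-sided derivative at $t$ in the direction $-e_j$ equals
$$\mathbb P\{j\text{ attains the maximum}\}-1/M .$$
This derivative is nonnegative. Take $\omega_k$ proportional to $e^{t_k}$. □

*Definition 2.2.* The kernels (1.2) are *balanced* if $c_k=\epsilon/\omega_k$, with $\omega$ as in Lemma 2.1.

Balanced kernels are thus obtained from a convex problem in $M$ variables that involves no labels.

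Fix an index $j$. Let $\kappa_{jk}$ be the absolute cosine of the angle between $g_j$ and $g_k$ in $L^2(\nu)$, taken to be $0$ if either norm vanishes. Put $h_\beta=f_\beta-g_j$ and $\psi(t)=\min\{t^2,|t|\}$, and define
$$
\begin{aligned}
H(\beta)&=\int\psi(h_\beta)\,d\nu, & D(\beta)&=\sum_k\omega_k|\beta_k|-\omega_j,\\
B(\beta)&=1+\|\beta\|_1, & W(\beta)&=\sum_k|\beta_k|\,\|g_k\|_\nu(1-\kappa_{jk}).
\end{aligned}
$$
We omit the argument $\beta$ when it is clear, and write $D_\pm$ for the positive and negative parts of $D$. Fluctuations will be measured against
$$G=H/L+L\epsilon^2B+|D|\ \ge\ L\epsilon^2 .$$
Since $\|h_\beta\|_\infty\le B$ and $t^2\le\max\{1,|t|\}\psi(t)$, we have
$$\|h_\beta\|_\nu^2\le BH,\qquad 2\epsilon\|h_\beta\|_\nu\le H/L+L\epsilon^2B\le G,\qquad\epsilon^2\|h_\beta\|_\infty\le G. \tag{2.3}$$

**Proposition 2.3.** *We have $\omega_j\le2b_j$. With probability at least $1/(4M)$,*
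$$\xi(h_\beta)\le6\,G(\beta)\qquad\text{for all }\beta\in\mathbb R^M. \tag{2.4}$$
*Moreover, every $\beta$ satisfies the deterministic inequality*
$$2\epsilon W+L\epsilon^2B+D_-\le2D_++2H/L+8L\epsilon^2. \tag{2.5}$$

*Proof.* Put $s=\max_kS_k/\omega_k$. The normalization in Lemma 2.1 gives $s\ge1$. Let $A_j$ be the event that
$$S_j=s\,\omega_j,\qquad\xi(g_j)\ge0,\qquad|\xi(g_k)|\le b_k\ \text{ for all }k .$$
Reversing all the signs $\sigma_i$ leaves the scores unchanged. Hence (2.1) and (2.2) give
$$\mathbb P(A_j)\ge\frac1{2M}-\frac{2M}{64M^2}\ge\frac1{4M}.$$
On $A_j$ we have $s\le2$ and $\omega_j\le S_j\le2b_j$. On this event we also have, for all $\beta$,
$$\xi(f_\beta)+\sum_kb_k|\beta_k|\le s\sum_k\omega_k|\beta_k|,\qquad \xi(g_j)+b_j=s\,\omega_j. \tag{2.6}$$

Projecting $f_\beta$ on the direction of $g_j$ shows that $\sum_k|\beta_k|\|g_k\|_\nu\kappa_{jk}\ge\|g_j\|_\nu-\|h_\beta\|_\nu$. This is trivial when $\|g_j\|_\nu=0$. Subtract the two relations in (2.6), and use $sD\le2D_+-D_-$. On $A_j$ we obtain
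$$\xi(h_\beta)+2\epsilon W+4L\epsilon^2B\le2D_+-D_-+2\epsilon\|h_\beta\|_\nu+8L\epsilon^2. \tag{2.7}$$
Together with (2.3) and $B\ge1$, this proves (2.4).

Now fix $\beta$. Since $\mathbb P(A_j)>1/(64M^2)$, (2.1) shows that some outcome in $A_j$ satisfies $\xi(h_\beta)\ge-2\epsilon\|h_\beta\|_\nu-2\epsilon^2B$. For this outcome, (2.7) and (2.3) give
$$2\epsilon W+4L\epsilon^2B+D_-\le2D_++2H/L+(2L+2)\epsilon^2B+8L\epsilon^2,$$
which implies (2.5). □

Next we define the sample error. Put
$$\Gamma_\beta(x,y)=(\pi(f_\beta)(x)-y)^2-(g_j(x)-y)^2+\psi(h_\beta(x)),$$
$$\mathcal S_{\mathbf z}(\beta)=\frac1m\sum_i\big\{\mathbb E\Gamma_\beta(z_i)-\Gamma_\beta(z_i)\big\}.$$

**Proposition 2.4.** *For balanced kernels, parameters (1.4), and $p\in[1,p_M]$, every minimizer $\beta$ of (1.3) satisfies*
$$\mathcal E(\pi(f_\beta))-\mathcal E(g_j)+H+\frac\tau2D_+-\tau D_-\le\mathcal S_{\mathbf z}(\beta)+C\epsilon^2. \tag{2.8}$$

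*Proof.* Put $a_k=\omega_k|\beta_k|/\epsilon$, $A=\sum_ka_k$, and $a_*=\omega_j/\epsilon$. Then $D=\epsilon(A-a_*)$, and Proposition 2.3 gives $a_*\le4+8L$. The penalty in (1.3) is $\tau\epsilon\sum_k a_k^q$. It is convex in $\beta$ and the loss is quadratic, so optimality along the segment from $\beta$ to $e_j$ gives
$$\mathcal E_{\mathbf z}(f_\beta)-\mathcal E_{\mathbf z}(g_j)+\|h_\beta\|_{\mathbf x}^2+\tau\epsilon\Big(\sum_ka_k^q-a_*^q\Big)\le0. \tag{2.9}$$
Projection does not increase the loss, and $\psi(t)\le t^2$. The first three terms of (2.9) therefore sum to at least
$$\frac1m\sum_i\Gamma_\beta(z_i)=\mathcal E(\pi(f_\beta))-\mathcal E(g_j)+H-\mathcal S_{\mathbf z}(\beta).$$

Let $\eta=q-1$, so that $0\le\eta\le\epsilon/(2\log(8M))$. By Hölder's inequality and $e^t\ge1+t$,
$$\sum_ka_k^q\ge A(A/M)^\eta\ge A+\eta A\log(A/M)\ge(1-\eta\log M)A-\eta .$$
Also $a_*^q\le a_*+C\eta$. Hence the last term of (2.9) is at least $\tau(1-\eta\log M)D-C\epsilon^2$. Since $1-\eta\log M\in[1/2,1]$, (2.8) follows. □

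## 3. Estimation on Sample Error

We need both tails of Talagrand's inequality, in the form given by Klein and Rio.

**Lemma 3.1.** *Let $\zeta_1,\dots,\zeta_m$ be independent, and let $Z=\sup_\phi\frac1m\sum_i\phi_i(\zeta_i)$. The supremum is over a countable family with $\mathbb E\phi_i(\zeta_i)=0$, $|\phi_i|\le b$, and $\frac1m\sum_i\mathbb E\phi_i(\zeta_i)^2\le V$. For $t>0$, each of the inequalities*
$$Z\le\tfrac32\mathbb EZ+t\sqrt{2V}+5bt^2,\qquad Z\ge\tfrac12\mathbb EZ-t\sqrt{2V}-5bt^2$$
*fails with probability at most $e^{-mt^2}$.*

*Proof.* Put $Z'=mZ/b$ and $V'=2\mathbb EZ'+mV/b^2$. Theorems 1.1(c) and 1.2(c) of [16] give
$$\mathbb P\{\pm(Z'-\mathbb EZ')\ge x\}\le\exp\big(-x^2/(2V'+3x)\big).$$
Take $x=\sqrt{2V'u}+3u$ with $u=mt^2$, and use $2\sqrt{u\,\mathbb EZ'}\le\frac12\mathbb EZ'+2u$. □

All our processes are continuous in $\beta$, so their suprema may be taken over countable sets. We also use symmetrization and contraction [17, Chapter 11] in the following form. If $\phi(t,z)$ is $\ell$-Lipschitz in $t$, then for any bounded class of functions $h$,
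$$\mathbb E\sup_h\frac1m\sum_i\big\{\mathbb E\phi(h(x_i),z_i)-\phi(h(x_i),z_i)\big\}\le2\ell\ \mathbb E\sup_h\xi(h). \tag{3.1}$$

The lower tail in Lemma 3.1 converts the rare event (2.4) into a bound on an expectation. This step takes the place of a capacity assumption on the hypothesis space.

**Proposition 3.2.** *The variable $Z=\sup_\beta\xi(h_\beta)/G(\beta)$ is nonnegative, and $\mathbb EZ\le24$.*

*Proof.* The choice $\beta=e_j$ shows that $Z\ge0$. By (2.3), Lemma 3.1 applies with $b=\epsilon^{-2}$ and $V=1/(4\epsilon^2)$. With $t=\epsilon$ it gives
$$\mathbb P\{Z<\tfrac12\mathbb EZ-6\}\le e^{-m\epsilon^2}<\frac1{4M}.$$
On the other hand, $\mathbb P\{Z\le6\}\ge1/(4M)$ by (2.4). Thus $\frac12\mathbb EZ-6\le6$. □

**Proposition 3.3.** *With confidence $1-\delta/(4M)$, we have $\mathcal S_{\mathbf z}(\beta)\le1000\,G(\beta)$ for all $\beta\in\mathbb R^M$.*

*Proof.* Since $\psi(t)=|t|-(|t|-t^2)_+$, we can write $\Gamma_\beta(z)=|h_\beta(x)|+\phi(h_\beta(x),z)$, where
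$$\phi(t,z)=\big(\pi(g_j(x)+t)-y\big)^2-(g_j(x)-y)^2-(|t|-t^2)_+ .$$
Split $\mathcal S_{\mathbf z}=\mathcal S_1+\mathcal S_2$ accordingly.

For the first part, $|h_\beta|/G=|h_\beta/G|$. Hence (3.1) and Proposition 3.2 give $\mathbb E\sup_\beta\mathcal S_1/G\le48$. Apply Lemma 3.1 with $b=\epsilon^{-2}$, $V=1/(4\epsilon^2)$, and $t=\epsilon$. Outside an event of probability $e^{-m\epsilon^2}$, we have $\mathcal S_1\le78\,G$ for all $\beta$.

For the second part, $\phi$ is $5$-Lipschitz in $t$ and $|\phi(t,z)|\le5\min\{|t|,1\}$. In particular $\phi^2\le25\psi(t)$. For $l\ge1$, put
$$R_l=2^lL\epsilon^2,\qquad Z_l=\sup_{G(\beta)\le R_l}\mathcal S_2(\beta).$$
The index set contains $e_j$. By (3.1) and Proposition 3.2, $\mathbb EZ_l\le240R_l$. Apply Lemma 3.1 with $b=10$, $V=25LR_l$, and $t^2=R_l/L=2^l\epsilon^2$. It gives
$$Z_l\le360R_l+8R_l+50R_l=418R_l$$
outside an event of probability $e^{-2^lm\epsilon^2}$. These probabilities sum to at most $e^{-m\epsilon^2}$, because $e^{-m\epsilon^2}\le1/8$. Every $\beta$ satisfies $R_l/2\le G\le R_l$ for some $l\ge1$, and therefore $\mathcal S_2\le836\,G$.

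The total failure probability is at most $2e^{-m\epsilon^2}=\delta/(4M)$. □

## 4. Total Learning Rates

We now combine the preceding estimates. The main theorem controls the kernel weights as well as the error.

**Theorem 4.1.** *In the sampling model of Section 2, let $\|g_k\|_\infty\le1$ and $\epsilon\le1$. Use balanced kernels and the parameters (1.4). With confidence $1-\delta/4$, for every $j$, every $p\in[1,p_M]$, and every solution of (1.1),*
$$\mathcal E(\pi(f_{\mathbf z}))\le\mathcal E(g_j)+C\epsilon^2, \tag{4.1}$$
$$\sum_k\theta_{\mathbf z,k}(1-\kappa_{jk})\le C\Big(\epsilon+\frac{\|g_j-f_\rho\|_\nu^2}{\epsilon}\Big). \tag{4.2}$$
*On the same event, if $\min_j\|g_j-f_\rho\|_\nu\le2\epsilon$, then $f_{\mathbf z}=f_\beta$ with*
$$\|\beta\|_1\le C,\qquad\|f_{\mathbf z}-f_\rho\|_\nu^2\le C\epsilon^2. \tag{4.3}$$

*Proof.* By a union bound, the conclusion of Proposition 3.3 holds for all $j$ with confidence $1-\delta/4$. Fix $j$, and put $\Delta=\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(g_j)$. Proposition 2.4 gives
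$$\Delta+H+4000D_+-8000D_-\le1000\,G+C\epsilon^2 .$$
From (2.5), and because $D_+=0$ whenever $D_->0$,
$$G\le3H/L+3D_++8L\epsilon^2,\qquad D_-\le2H/L+8L\epsilon^2 .$$
Since $19000/L<1/2$, substitution yields
$$\Delta+\tfrac12H+1000D_+\le C\epsilon^2 .$$
This proves (4.1). We also have $-\Delta\le\|g_j-f_\rho\|_\nu^2$, so another use of (2.5) gives
$$H+\epsilon W+\epsilon^2B\le C\big(\epsilon^2+\|g_j-f_\rho\|_\nu^2\big). \tag{4.4}$$
If $\|g_j-f_\rho\|_\nu\le2\epsilon$, then $B\le C$ and $\|h_\beta\|_\nu^2\le BH\le C\epsilon^2$. This proves (4.3).

Finally, in the notation of Proposition 2.4, $\theta_{\mathbf z,k}=a_k^{1-\eta}$. Put $a_0=(\epsilon/M)^2$. The bound on $\eta$ gives $a_0^{-\eta}\le e^2$ and $a_0^{1-\eta}\le\epsilon/M$. Considering the cases $a_k\ge a_0$ and $a_k<a_0$, and using $\omega_k\le2b_k$, we obtain
$$\theta_{\mathbf z,k}\le e^2a_k+\epsilon/M\le C(\|g_k\|_\nu+\epsilon)|\beta_k|+\epsilon/M .$$
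The left side of (4.2) is thus at most $C(W+\epsilon B)$, and (4.4) completes the proof. □

Inequality (4.2) answers the selection question of [1] for balanced rank-one kernels with one relevant kernel. If $\|g_j-f_\rho\|_\nu\le\epsilon$, the kernels with $\kappa_{jk}\le1-t$ receive total weight at most $C\epsilon/t$, for every $t>0$.

*Proof of Theorem 1.3.* Take $\nu_i=\rho_X$ in (4.1). □

*Proof of Theorem 1.4.* Put $r=m^{-1/(2+v)}$ and $M=\lceil\exp(ar^{-v})\rceil$. Then
$$r^2\le\epsilon^2\le C\big(ar^2+\log(2/\delta)/m\big).$$
If $\epsilon>1$, the zero kernel gives (1.7), so assume $\epsilon\le1$.

Fix a countable subset of $\mathcal F$ that is dense in the uniform norm, and enumerate its $M$-tuples. Let $(g_1,\dots,g_M)$ be the first tuple that is a $2r$-net of $\mathcal F$ for $\|\cdot\|_{\mathbf x}$. Balance the kernels with $\nu_i$ the point mass at $x_i$, using the minimizer of $\Phi$ of least Euclidean norm. These choices are measurable in $\mathbf x$.

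Let $\mathcal U$ be the convex hull of $\mathcal F\cup(-\mathcal F)$. Apply (4.3) conditionally on $\mathbf x$. With confidence $1-\delta/4$,
$$f_{\mathbf z}-f_\rho\in C\,\mathcal U,\qquad\|f_{\mathbf z}-f_\rho\|_{\mathbf x}^2\le C\epsilon^2. \tag{4.5}$$

It remains to change the norm. Let
$$\mathcal R_m=\sup_{\mathbf x}\mathbb E_\sigma\sup_{h\in\mathcal U}\Big|\frac1m\sum_i\sigma_ih(x_i)\Big| .$$
Consider a nonnegative loss that is bounded by $1$ and has a $2$-Lipschitz derivative. By Theorem 1 of [18], with confidence $1-\delta/2$, the expected loss of every $h\in\mathcal U$ is at most twice its empirical loss plus $C(\mathcal R_m^2\log^3(2m)+\log(2/\delta)/m)$. We use the loss $t^2/(1+t^2)$, which is comparable to $t^2$ on $[-1,1]$. This gives
$$\|h\|_\rho^2\le C\Big(\|h\|_{\mathbf x}^2+\mathcal R_m^2\log^3(2m)+\frac{\log(2/\delta)}m\Big),\qquad h\in\mathcal U. \tag{4.6}$$

The value of $\mathcal R_m$ is unchanged when $\mathcal U$ is replaced by $\mathcal F$. By (1.6) and Dudley's entropy integral, truncated at $m^{-1/\max\{2,v\}}$,
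$$\mathcal R_m\le C_{a,v}\,m^{-1/\max\{2,v\}}\log(2m).$$
Since $\max\{2,v\}<2+v$, we have $\mathcal R_m^2\log^3(2m)\le C_{a,v}r^2$. Now (4.5) and (4.6) give (1.7). □

When $\rho_X$ is known, the kernels can be fixed before the sample is drawn, and no growth condition on the entropy is needed.

**Corollary 4.2.** *Let $\mathcal F$ be any class of continuous functions $X\to[-1,1]$, and let $M=\mathcal N(\mathcal F,r,\rho_X)<\infty$. There are $M$ kernels, depending only on $\mathcal F,r,\rho_X,m,\delta$, such that, whenever $f_\rho\in\mathcal F$ and $p\in[1,p_M]$, the scheme (1.1), (1.4) satisfies, with confidence $1-\delta$,*
$$\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le r^2+C\,\frac{\log(8M/\delta)}m. \tag{4.7}$$

*Proof.* Apply Theorem 1.3 to a minimal net. If $\epsilon>1$, the bound is trivial. □

For example, take the class of functions $x\mapsto\phi(\langle u,x\rangle)$ on the unit ball of $\mathbb R^n$, with $|u|=1$ and $\|\phi\|_{C^s}\le1$, $s\ge1$. Its entropy is at most $C_s(r^{-1/s}+n\log(2/r))$. Corollary 4.2 gives the rate $m^{-2s/(2s+1)}+n(\log m)/m$, whose exponent is that of a one-dimensional problem.

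The next corollary concerns the usual sparse model with kernels of arbitrary rank.

**Corollary 4.3.** *Let $K_1',\dots,K_N'$ be Mercer kernels whose integral operators on $L^2(\rho_X)$ have $l$th eigenvalue at most $l^{-2/v}$, where $0<v<2$. For $1\le d\le N$ and $R>0$, let $\mathcal F$ consist of the functions $f=\sum_{k\in J}f_k$ with $|J|\le d$, $\sum_k\|f_k\|_{K_k'}\le R$, and $\|f\|_\infty\le1$. For a suitable $r$, the rank-one kernels of Corollary 4.2 give, for $f_\rho\in\mathcal F$ and with confidence $1-\delta$,*
$$\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le C_v\Big(d^{\frac{2-v}{2+v}}R^{\frac{2v}{2+v}}m^{-\frac2{2+v}}+\frac{d\log(eN/d)+\log(2/\delta)}m\Big). \tag{4.8}$$

*Proof.* For $f\in\mathcal F$, put $t_k=\lceil d\|f_k\|_{K_k'}/R\rceil/d$. Then $\sum_kt_k\le2$, at most $d$ of the $t_k$ are nonzero, and $f$ lies in the ball of radius $R$ for the kernel $\sum_kt_kK_k'$. There are at most $\binom{N+2d}{2d}\le(eN/d)^{3d}$ such vectors $t$.

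The integral operator of this kernel has trace at most $C_v$. For each $n\ge1$, it is the sum of an operator of rank at most $dn$ and a positive operator of trace at most $C_vn^{1-2/v}$. By Weyl's inequality, its eigenvalue of index $2dn$ is at most $C_vn^{-2/v}/d$. Using the trace bound for $l<2d$, we see that its $l$th eigenvalue is at most $C_vd^{2/v-1}l^{-2/v}$ for all $l$.

An ellipsoid with semiaxes at most $Al^{-1/v}$ has entropy at most $C_v(A/r)^v$ [19]. Hence
$$\log\mathcal N(\mathcal F,r,\rho_X)\le C_vd^{1-v/2}(R/r)^v+3d\log(eN/d).$$
Optimizing $r$ in (4.7) gives (4.8). □

We now compare these bounds with earlier work.

The rates of [1] depend on the capacity of the whole hypothesis space and require $v<2$. Theorem 1.4 depends only on the target class and allows every $v>0$. For $v>2$, even least squares over $\mathcal F$ itself can miss the rate (1.7) [20].

Suzuki and Sugiyama [8] obtained a rate of the form (4.8) under incoherence and a sup-norm embedding condition, using an additional empirical-norm penalty. Corollary 4.3 needs none of these. Their method, however, uses the original $N$ kernels, whereas ours uses a much larger dictionary that depends on $d$, $R$, and $\rho_X$.

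The bound (1.5) is attained, without knowledge of $\rho_X$, by procedures designed for aggregation [9, 21, 22]. Those of [9, 21] use the labels to choose a restricted hypothesis set. The $Q$-aggregation method [22] adds to the least square loss a term that is concave in the coefficients. What is new in Theorem 1.3 is that ordinary regularization by a fixed norm suffices.

Zhang, Wainwright, and Jordan [23] showed that coordinate-separable convex penalties can be confined to the rate $m^{-1/2}$ already for two-sparse targets. Reweighting a given dictionary therefore cannot handle all sparse combinations, which is why we pass to a net. The gaps found by Celentano and Montanari [24] concern exact asymptotic errors and recovery thresholds, and are compatible with optimality up to constants. Optimal convex regularizers are studied under other criteria in [25, 26].

## 5. Discussion on Kernel Normalization

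For fixed inputs there is a second normalization, which gives sharp constants and allows prior weights. Assume that $\|g_k\|_{\mathbf x}=1$ and that the unit vectors $u_k=(g_k(x_i))_i/\sqrt m$ are pairwise nonparallel. Parallel vectors can be merged. Let $\alpha_k>0$ with $\sum_k\alpha_k=1$, let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$, and put
$$P_\omega=\{u\in\mathbb R^m:|\langle u,u_k\rangle|\le\omega_k\text{ for all }k\}.$$
We choose
$$\omega\in\arg\min\Big\{\sum_k\alpha_k\omega_k:\ \omega\ge0,\ \gamma(P_\omega)\ge\tfrac12\Big\}. \tag{5.1}$$
This is a discrete case of the Gaussian Minkowski problem of Huang, Xi, and Zhao [27]. We combine it with the familiar bound on a denoising error by the distance from the noise to a subdifferential (see [28]).

**Theorem 5.1.** *Let $\mathbf x$ be fixed, and let the errors $y_i-f_\rho(x_i)$ be independent $N(0,\sigma^2)$. With $c_k=1/\omega_k$ from (5.1), $p=1$, and $\lambda=\mu=\sigma/\sqrt m$,*
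$$\mathbb E\|f_{\mathbf z}-f_\rho\|_{\mathbf x}^2\le\min_{j,\ t\in\mathbb R}\Big\{\|tg_j-f_\rho\|_{\mathbf x}^2+\frac{\sigma^2}m\Big(1+2\log\frac2{\alpha_j}\Big)\Big\}. \tag{5.2}$$
*The same bound holds with $\sigma=3$ for arbitrary independent outputs in $[-1,1]$.*

*Proof.* The minimum in (5.1) is attained, every $\omega_k$ is positive, and $V(\omega):=\gamma(P_\omega)$ equals $1/2$ there. Let $\varphi$ be the standard normal density and $\gamma_j$ the standard Gaussian measure on $u_j^\perp$. Put
$$F_j=\{u\in u_j^\perp:\ u+\omega_ju_j\in P_\omega\}.$$
Slicing along $u_j$ gives $\partial_jV=2\varphi(\omega_j)\gamma_j(F_j)$. These derivatives are continuous, because the $u_k$ are nonparallel and so the boundaries of the slices are $\gamma_j$-null.

The polytope $P_{\omega+t\mathbf 1}$ contains the $t$-neighborhood of $P_\omega$. The Gaussian isoperimetric inequality [17, Chapter 10] therefore gives $V(\omega+t\mathbf 1)\ge\int_{-\infty}^t\varphi$ for $t>0$. Hence $\sum_k\partial_kV\ge\varphi(0)$. By the Lagrange condition, $\nabla V$ is proportional to $\alpha$, so $\partial_jV\ge\alpha_j\varphi(0)$. Equivalently,
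$$\omega_j^2+2\log\frac1{\gamma_j(F_j)}\le2\log\frac2{\alpha_j}. \tag{5.3}$$

Let $Q_j=\omega_ju_j+F_j$ be the corresponding facet, and let $\chi\sim\gamma$. Talagrand's transport inequality [29] states that $W_2^2(\gamma_j,\gamma')\le2\,\mathrm{KL}(\gamma'\,\|\,\gamma_j)$. Apply it to $\gamma'=\gamma_j(\cdot\,|\,F_j)$. With (5.3), this gives
$$\mathbb E\operatorname{dist}^2(\chi,Q_j)\le1+\omega_j^2+2\log\frac1{\gamma_j(F_j)}\le1+2\log\frac2{\alpha_j}. \tag{5.4}$$

Identify functions with their vectors of values, and write $\mathbf y=f_\rho+\mathbf e$. By Lemma 1.1, $f_{\mathbf z}=\sum_k\beta_ku_k$, where $\beta$ minimizes $|\mathbf y-\sum_k\beta_ku_k|^2+2\sigma\sum_k\omega_k|\beta_k|$. Let $t\ge0$ and $h=f_{\mathbf z}-tu_j$. Every $u\in Q_j$ satisfies $\langle u,h\rangle\le\sum_k\omega_k|\beta_k|-t\omega_j$. Arguing as in (2.9), we find
$$|f_{\mathbf z}-f_\rho|^2-|tu_j-f_\rho|^2\le2\langle\mathbf e-\sigma u,h\rangle-|h|^2\le|\mathbf e-\sigma u|^2 .$$
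Minimize over $u\in Q_j$, take expectations, and use (5.4). For $t<0$, use $-Q_j$. This proves (5.2).

For bounded outputs, the coordinates of $\mathbf e$ are independent, centered, and bounded by $2$. The expectation of a convex function of $\mathbf e$ does not decrease when each coordinate is replaced by $2$ times a random sign. By Jensen's inequality and $3\mathbb E|\chi_i|\ge2$, it does not decrease when these are in turn replaced by $3\chi_i$. Apply this to $\operatorname{dist}^2(\cdot,\pm3Q_j)$. □

With $\alpha_j=1/M$, the remainder in (5.2) is $(2+o(1))\sigma^2(\log M)/m$. Under Gaussian noise no estimator can lower the factor $2$, since this is the minimax risk for one-sparse vectors in an orthonormal dictionary [30]. With unequal $\alpha_j$, one dictionary can contain nets of many classes at many scales. Then (5.2) adapts to all of them, in the empirical norm, with a single value of $\lambda$.

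The usual practice is to give all kernels the same trace. The next example shows that this can cost a power of $m$, however $\lambda$ and $\mu$ are tuned.

*Example 5.2.* Let $e_0,\dots,e_{m-1}$ be an orthonormal basis of $\mathbb R^m$. Put $t_0=m^{1/6}$, $n=\lfloor t_0^2/2\rfloor$, and $\vartheta=\arctan(1/t_0)$. Take the unit vectors $e_0$ and $\cos\vartheta\,e_0\pm\sin\vartheta\,e_k$, $1\le k\le n$, with all $c_k$ equal. Let $\mathbf y=t_0^3e_0+\chi$ with $\chi\sim\gamma$, so that $f_\rho$ is itself a dictionary function. For $p=1$ and any $\lambda,\mu>0$, the scheme minimizes $\frac12|\mathbf y-\sum_k\beta_ku_k|^2+t\|\beta\|_1$ for some $t>0$.

Write $\chi_k=\langle\chi,e_k\rangle$. With probability tending to one, $|\chi_0|\le t_0/4$, $\sum_{k=1}^n|\chi_k|\le n$, and at least $n/4$ of $|\chi_1|,\dots,|\chi_n|$ exceed $1$. We work on this event.

For $t\le t_0$, put $t'=t\tan(\vartheta/2)\le1/2$. The fitted vector has coordinates
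$$f_0=t_0^3+\chi_0-t,\qquad f_k=\operatorname{sgn}(\chi_k)(|\chi_k|-t')_+\quad(1\le k\le n).$$
To see this, give the tilted vectors of matching sign the coefficients $|f_k|/\sin\vartheta$. Give $e_0$ the coefficient $f_0-t_0\sum_{k\ge1}|f_k|$, which is positive for large $m$. The residual has inner product $t$ with each vector used, and at most $t$ in absolute value with the others. These are the optimality conditions. The squared error is therefore at least $n/16$.

At $t=t_0$ we have $\|\beta\|_1=f_0+\tan(\vartheta/2)\sum_{k\ge1}|f_k|\le t_0^3-t_0/2$. This norm is nonincreasing in $t$ and bounds the $e_0$ coordinate of the fit. So for $t>t_0$ the squared error is at least $t_0^2/4$.

Thus, with probability tending to one, $\|f_{\mathbf z}-f_\rho\|_{\mathbf x}^2\ge m^{-2/3}/40$ simultaneously for all $\lambda,\mu$. The same kernels normalized by (5.1) have expected error $O((\log m)/m)$.

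## 6. Further Study

Our results concern statistical power. They do not give polynomial-time algorithms for general classes, and large dictionaries cannot be avoided. Indeed, let $\mathcal F$ consist of $N$ orthonormal functions with values $\pm1$, and choose any $M$ kernels without using the labels. Then $f_{\mathbf z}$ lies in the span of the $Mm$ functions $K_k(x_i,\cdot)$. The average squared distance from the members of $\mathcal F$ to this span is at least $1-Mm/N$. A small error for $f_{\mathbf z}$ thus requires $M$ of order at least $N/m$, while Theorem 4.1 uses $M=N$. It would be useful to identify the classes for which a few balanced kernels of high rank suffice.

The normalization in Theorem 1.3 depends on $m$ and $\delta$ and treats all kernels alike. We have proved the version with prior weights only for the empirical norm, in Theorem 5.1. We leave open whether it holds in $L^2(\rho_X)$, and whether one countable dictionary can serve all sample sizes.
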